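# The Price of Simulating Gold Labels From Untrusted Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction-powered test can control false positives whatever a provider reports, but its power still depends on the provider. We study a stronger goal: use reports and adaptive audits to produce a sample distributed as $N$ independent binary gold labels under every reporting strategy. The win rate lies in a known range $[a,1-a]$ with $a>0$, the number of reports is fixed in advance and proportional to $N$, and audits may wait until a batch of reports is complete. For exact simulation, and for total variation error $e^{-\rho N}$ at each $\rho>0$, we determine to first order the least expected number of gold labels bought when label–report pairs are in fact i.i.d. with full support. One protocol attains this bound throughout any given compact set of such laws. Accuracy helps only up to a limit. On the range $[1/4,3/4]$, at win rate $1/2$, every exact protocol buys at least $(2-\log_2 3)N\approx0.415N$ labels on average, even with error-free reports. This constant is best possible, and it rises to one as $a\downarrow0$. For a single test, we make the rejection probability independent of the reports while keeping the known leading cost of a fixed audit contract as the significance level tends to zero.

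## 1 Introduction

Suppose an institute wants to know how often experts would prefer a new language model to an old one. It could commission $N$ expert judgments and analyze them by any standard method. To save money, it hires a review service, audits a random fraction of the reports, and pays a bonus when an audited report is correct.

Anonymous (2026) designs this contract together with a test. That test controls false positives under arbitrary reporting. Its power is guaranteed only for a provider who responds to the bonus and is indifferent to the verdict. This restriction matters: one refusal sets the test statistic to zero, so a provider who wants the new model to fail can ensure this by giving up the surplus on one item. Changing the statistic is not enough. With a fixed audit rate, a provider who always reports zero leaves the institute with only the audited labels.

We ask how far the guarantee can be strengthened if the institute may buy further labels when the audits call for it. Our target is an output with exactly the law of $N$ gold labels, whatever the provider does. Every gold-only test or interval then keeps its finite-sample properties, and the provider gains nothing by trying to influence the conclusion. Misreporting can change only the cost.

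We determine the price of this guarantee.

1. **A matching lower bound and construction.** Each report is worth a definite number of gold labels. This exchange rate is the smallest ratio of robust information to gold information over the competing win rates. Allowing error $e^{-\rho N}$ removes the competitors at divergence greater than $\rho$. The resulting bound on gold purchases is attained to first order at i.i.d. laws with full support, without knowledge of the provider's accuracy (Theorems 4.2 and 4.3).
2. **A limit on what better data can buy.** We give the infimum of the gold requirement over all accuracies, report counts, and audit rates in closed form (Theorem 5.1). On the range used by Anonymous (2026), it is $41.5\%$ of the gold-only requirement at win rate $1/2$. If exactness is required on all of $(0,1)$, no gold can be saved.
3. **No leading-order premium for one verdict.** For a fixed contract, as the level tends to zero, both size and power can be guaranteed under arbitrary reporting at the leading equilibrium cost obtained by Anonymous (2026) (Theorem 5.2).

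The constructions keep the original payment rule but settle audits after each batch of reports.

## 2 Related Work

Audit correction comes from missing-data estimation (Robins et al., 1994). It underlies prediction-powered inference, active inference, and prediction-powered e-values (Angelopoulos et al., 2023; Zrnic and Candès, 2024; Csillag et al., 2025). The closest work is Anonymous (2026). We take from it the contract model, the robust divergence, its local expansion, and the use of a projection factor, which builds on Brandão et al. (2020). Ham et al. (2026) obtain first-order optimal costs for a test of two simple hypotheses with report-dependent human escalation, under a known or pilot-estimated report model. Our lower bound uses the same change of measure, which goes back to Chernoff (1959). Goldwasser et al. (2021) use trusted samples to verify an untrusted learner. These works protect an estimate or a decision. We prescribe the whole output law under arbitrary reporting.

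Bernoulli factories simulate exactly from coins of unknown bias (Keane and O'Brien, 1994). Our last stage adapts the nested hypergeometric approximations of Nacu and Peres (2005); see also Łatuszyński et al. (2011). Dughmi et al. (2017) use such factories to obtain exact incentive compatibility. Correcting a cheap proposal by sampling a residual is also the idea behind speculative decoding (Leviathan et al., 2023). In our problem the target probabilities are unknown, and an adversary who may know every label controls part of the input.

Sample amplification enlarges a sample approximately, often through a sufficient statistic (Axelrod et al., 2022). Ratios of divergences govern exact conversion between repeated two-state experiments (Mu et al., 2021), and exact channel synthesis can cost more than approximate synthesis (Yu and Tan, 2020). We find such a gap for audited reports and determine the rate at every intermediate error exponent.

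## 3 Problem Formulation

### 3.1 Items and Payments

Gold labels $Y_i$ are independent Bernoulli variables with unknown mean
$$\mu\in I=[a,1-a],\qquad 0<a<\tfrac12 .$$
The principal can buy any label at price $g$. The provider submits reports $S_i\in\{0,1\}$. A refusal is unpaid and enters our calculations as a report of zero.

Payments follow Anonymous (2026). Under a contract $d=(\pi,b,r)$, each reported item independently receives a *contract audit* with probability $\pi>0$. The provider earns $b$ per item, plus $r$ when a contract audit confirms its report. Effort $e\in\{L,H\}$ is chosen before inspecting the item. It costs $c_e$ and yields a private assessment with independent symmetric error $\eta_e<a$. In the *equilibrium response*, the provider maximizes $b+\pi r(1-\eta_e)-c_e$, participates if the maximum is nonnegative, and reports its assessment. Write $w$ for the expected payment per item and $k(d)=g\pi+w$.

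### 3.2 Protocols and Error Requirements

A *protocol* sends a fixed number $n$ of items to the provider in one or more batches. Contract audits for a batch are drawn after all its reports arrive. The principal may also buy labels of other reported items, or of fresh items that the provider never sees. These purchases may be adaptive and randomized, and they carry no bonus. The protocol stops almost surely and releases $T\in\{0,\dots,N\}$. Let $G$ count all gold labels bought, including contract audits.

A *reporting law* generates each batch's reports in any manner from that batch's gold labels, the earlier history, and independent randomness. A protocol has *error exponent* $\rho\in(0,\infty]$ if
$$\big\|\mathrm{Law}(T)-\mathrm{Bin}(N,\mu)\big\|_{\rm TV}\le e^{-\rho N}\tag{1}$$
for every $\mu\in I$ and every reporting law. It is *exact* if $\rho=\infty$. In that case, placing $T$ ones uniformly among $N$ positions gives $N$ independent Bernoulli$(\mu)$ variables. They are not labels of particular items, but they support the same inference about $\mu$ as a gold sample.

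### 3.3 Providers With a Stake in the Result

Call a protocol *report-proof* if the law of its output depends only on $\mu$. Every exact protocol is report-proof. The next statement is proved in Appendix D.1.

**Proposition 3.1 (Arbitrary stakes).** *Add any real function of the output and $\mu$ to the risk-neutral provider's payoff. Under a report-proof protocol, the equilibrium response remains optimal at every $\mu\in I$.*

## 4 Converting Reports Into Gold Labels

### 4.1 The Exchange Rate

We evaluate cost when the pairs $(Y_i,S_i)$ are i.i.d. with a joint law $p$ whose gold mean is $\mu\in I$. This includes the equilibrium response and allows asymmetric errors. Put $p_s=p(S=s)$ and $z_s=p(Y=1\mid S=s)$. Call $p$ *positive* if all four cells have positive probability. Let $D(\cdot,\cdot)$ denote Bernoulli KL divergence. Logarithms are natural unless a base is shown.

Suppose the label of an item with report $s$ is bought with probability $\pi_s$, where $\boldsymbol\pi=(\pi_0,\pi_1)\in[\pi,1]^2$. Let $A$ indicate a purchase, and write $\bar\pi=\sum_sp_s\pi_s$. The divergence between the laws of the record $(S,A,AY)$ under $p$ and another joint law $q$ is
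$$H(p,q)=D(p_1,q_1)+\sum_sp_s\pi_sD(z_s,z_s^q).$$
Define
$$J(p,\nu)=\min_{q:\,q(Y=1)=\nu}H(p,q),\qquad I_\rho(\mu)=\{\nu\in I:D(\mu,\nu)\le\rho\}.$$
The *exchange rate* is
$$\kappa_\rho(p,\boldsymbol\pi)=\inf_{\nu\in I_\rho(\mu),\ \nu\ne\mu}\frac{J(p,\nu)}{D(\mu,\nu)}.\tag{2}$$
The numerator is the evidence per item against win rate $\nu$ when the provider imitates $p$ as well as it can. The denominator is the evidence in one gold label.

For competitors near $\mu$, the relevant quantities are the corrected observation and its variance:
$$W=z_S+\frac A{\pi_S}(Y-z_S),\qquad V=\mu(1-\mu)+\sum_sp_s\Big(\frac1{\pi_s}-1\Big)z_s(1-z_s).\tag{3}$$
Set $\kappa_0=\mu(1-\mu)/V$.

**Proposition 4.1 (Range of the exchange rate).** *For positive $p$ and $\rho\in(0,\infty]$, we have $\pi\le\kappa_\rho\le\kappa_0\le1$, and $\kappa_\rho\to\kappa_0$ as $\rho\downarrow0$. If $S$ and $Y$ are dependent under $p$ and $\pi_0=\pi_1=\pi<1$, then $\kappa_\infty>\pi$.*

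### 4.2 The Minimum Number of Gold Labels

Take $n=xN$ reports. Their audits use $x\bar\pi N$ labels. At the rate (2), the reports supply $x\kappa_\rho N$ simulated labels, and any shortfall is bought directly. This suggests the requirement
$$\Lambda_\rho(p,x)=\inf_{\boldsymbol\pi\in[\pi,1]^2}\Big\{x\bar\pi+\big[1-x\kappa_\rho(p,\boldsymbol\pi)\big]_+\Big\}.\tag{4}$$
The following theorems show that (4) is correct. Appendix A proves the first, together with Proposition 4.1. Appendix B proves the second.

**Theorem 4.2 (Lower bound).** *Let $p$ be any joint law with gold mean in $I$. Every exact protocol, for all $n,N\ge1$, satisfies*
$$\mathbb E_pG\ge N\Lambda_\infty(p,n/N).$$
*For fixed $\rho\in(0,\infty)$, every sequence of protocols satisfying (1) with $n/N\to x>0$ has $\liminf_N\mathbb E_pG/N\ge\Lambda_\rho(p,x)$.*

**Theorem 4.3 (Attaining the bound).** *Fix $\rho\in(0,\infty]$, $x>0$, and a compact set $\mathcal P$ of positive laws with gold means in $I$. There are protocols with $n=\lceil xN\rceil$ reports in at most two batches such that, for every $\mu\in I$ and every reporting law, $T$ has exactly the law*
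$$M_\mu=(1-e^{-\rho N})\,\mathrm{Bin}(N,\mu)+e^{-\rho N}\,\mathrm{Unif}\{0,\dots,N\}\tag{5}$$
*and $\mathbb EG\le n+N+1$. As $N\to\infty$, uniformly over $p\in\mathcal P$,*
$$\mathbb E_pG\le N\{\Lambda_\rho(p,x)+o(1)\}.$$

These protocols satisfy (1) and are report-proof. The set $\mathcal P$ affects only the cost guarantee. By Proposition 4.1, every informative positive law allows exact simulation with fewer than $N$ labels on average, provided $\pi<1$, $N$ is large, and $x$ is chosen suitably.

### 4.3 The Construction

If all labels in a batch were known, the sum of a random subset would be binomial. Given the labels, that sum is hypergeometric. We imitate it by adding noise to the audit-corrected mean.

**Algorithm 1** Simulating $N$ gold labels

1. Audit a pilot batch of $\lceil\sqrt N\rceil$ items in full. Use it to choose a reference law, audit rates, and a number of direct purchases.
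2. Collect the remaining reports. Then draw the audits and make the direct purchases.
3. If the data resemble the reference law, release a noisy corrected count with probability close to one.
4. If nothing was released, buy the rest of the batch's labels. Sample from a residual law that removes all dependence on the reports.
5. With very small probability, continue on fresh samples of increasing size to remove the remaining error.

Step 4 cannot finish the job for an exact protocol. Step 3 may release a count larger than the number of ones among the labels, which no subset could produce. The proof shows that this excess, averaged over the labels, is exponentially smaller than the target probability at every output and every win rate. This is where the infimum in (2) enters. Step 5 then compensates for the excess using $o(1)$ labels on average.

## 5 Limits on the Value of Better Reports

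### 5.1 A Gold Requirement That Accuracy Cannot Remove

The local cost coefficient of Anonymous (2026) has a gold component that vanishes as the error and audit rates tend to zero. Simulation at a fixed error exponent behaves differently. Appendix C proves the following result.

**Theorem 5.1 (Least possible share of gold).** *Let $a<\mu<1-a$ and $\rho\in(0,\infty]$, and write $I_\rho(\mu)=[\nu_-,\nu_+]$. The infimum of $\Lambda_\rho(p,x)$ over all laws $p$ with gold mean $\mu$, all $x>0$, and all contract audit rates $\pi>0$ equals*
$$\Phi_\rho(\mu)=\frac{D(\mu,\nu_-)}{\log(\mu/\nu_-)}+\frac{D(\mu,\nu_+)}{\log\{(1-\mu)/(1-\nu_+)\}}.\tag{6}$$
*The infimum is approached by positive laws with symmetric errors.*

In particular,
$$\Phi_\infty(1/2)=1-\frac{\log\{2(1-a)\}}{\log\{1/(2a)\}},\tag{7}$$
which equals $2-\log_23$ at $a=1/4$. By Theorem 4.2, this bound applies at every $N$, including when reports are free and error-free.

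For each $\mu$, $\Phi_\infty(\mu)\to1$ as $a\downarrow0$. A protocol that is exact at all win rates in $(0,1)$ therefore has $\mathbb E_pG\ge N$. Anonymous (2026) introduces the known range to obtain truthful reporting. Here it is also necessary for any saving under exactness.

### 5.2 A Cost Criterion

Fix a contract and a positive report law with expected payment $w>0$. By Theorems 4.2 and 4.3, the least leading cost per simulated label is $xw+g\Lambda_\rho(p,x)$. For fixed audit rates this expression is piecewise linear in $x$, so
$$\inf_{x>0}\{xw+g\Lambda_\rho(p,x)\}=\min\Big\{g,\ \inf_{\boldsymbol\pi}\frac{w+g\bar\pi}{\kappa_\rho}\Big\}.$$
Paying for reports thus beats direct acquisition at leading order precisely when
$$g>\inf_{\boldsymbol\pi:\,\kappa_\rho>\bar\pi}\frac{w}{\kappa_\rho-\bar\pi}.$$
The threshold is finite for informative reports and $\pi<1$.

At $\mu=1/2$ with $\pi_0=\pi_1=\pi$, the price $(w+g\pi)/\kappa_\rho$ tends to $4k(d)V$ as $\rho\downarrow0$. After division by $g$, this is the local cost ratio of Anonymous (2026, Section 5.2). That ratio is therefore one end of the tradeoff between cost and simulation error.

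### 5.3 When Only One Verdict Is Needed

Consider testing $\mu\le\mu_0$ against $\mu\ge\mu_+$, where $a<\mu_0<\mu_+<1-a$. Fix a contract with $0<\pi<1$ that induces participation and high effort throughout a technology range. Suppose the induced error lies in $[\underline\eta,\overline\eta]\subset(0,a)$. Let $\overline J(d)$ be $J(p,\mu_0)$ for the law with mean $\mu_+$ and symmetric error $\overline\eta$, at $\pi_0=\pi_1=\pi$.

Anonymous (2026, Theorem 5.1) shows that $(1+o(1))\log(1/\alpha)/\overline J(d)$ items are necessary and sufficient when only contract audits are used and power is required only in equilibrium. The same leading cost buys more.

**Theorem 5.2 (A report-proof test).** *Fix this contract, range, and pair of hypotheses, and fix $\beta\in(0,1)$. As $\alpha\downarrow0$, there are report-proof tests using one batch of*
$$n=(1+o(1))\log(1/\alpha)/\overline J(d)$$
*items, with size at most $\alpha$ and power at least $1-\beta$ on $[\mu_+,1-a]$ under every reporting law. Under the equilibrium response they buy $o(n)$ labels on average beyond the contract audits, uniformly over $\mu\in I$ and the technology range.*

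The proof is in Appendix D.2. By Proposition 3.1, the equilibrium response stays optimal whatever the provider's stake in the verdict.

## 6 Numerical Illustration

Table 1 evaluates (7). All values in this section come from formulas; no simulations were run.

*Table 1: Least possible number of gold labels per exactly simulated label at $\mu=1/2$.*

| $a$ | 0.45 | 0.40 | 0.25 | 0.10 | 0.01 |
|---|---|---|---|---|---|
| $\Phi_\infty(1/2)$ | 0.095 | 0.183 | 0.415 | 0.635 | 0.825 |

The most accurate setting of Anonymous (2026) has $a=1/4$, $\eta=0.01$, $\pi=0.12$, $g=10$, and $k(d)\approx1.304$. Evaluate its contract at $\mu=1/2$ as $N\to\infty$.

For small $\rho$, the exchange rate is close to $\kappa_0\approx0.775$. Each simulated label then takes about $0.155$ gold labels and costs about $17\%$ of the gold price.

For exact simulation, every protocol needs at least $0.415$ gold labels per simulated label. Appendix D.3 shows that $\kappa_\infty>0.1629$. With $x=6.14$, Theorem 4.3 therefore uses fewer than $0.74$ gold labels per simulated label, at less than $81\%$ of the gold price. Exactness raises the cost substantially in this setting, but buying reports still pays.

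## 7 Discussion

An audit contract can support a guarantee much stronger than false-positive control. With batch settlement and the option to buy more labels, the provider's influence on the output law can be removed entirely. For one verdict at small significance levels, this adds nothing to the leading equilibrium cost. For a whole gold sample, the gold requirement is (4), and no improvement in accuracy lowers it below (6).

The upper bounds are asymptotic. We do not claim savings at any particular $N$, and we do not analyze running time. A provider who departs from its optimal response can make the study cost more than direct acquisition. We take the payment rule as given. Our constructions also require a batch's audits to be drawn after all its reports, whereas the lower bounds hold for any batching.

# Supplementary Material

Appendix A treats the exchange rate and the lower bound. Appendix B constructs the protocol. Appendix C computes the least share of gold. Appendix D covers incentives, the single test, and the numerical bound.

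## A Information Bounds

### A.1 Proof of Proposition 4.1

The record law is linear in $q$, so $J(p,\cdot)$ is convex. The chain rule gives
$$\pi\,\mathrm{KL}(p\|q)\le H(p,q)\le\mathrm{KL}(p\|q).$$
Among laws with gold mean $\nu$, the minimum of $\mathrm{KL}(p\|q)$ is $D(\mu,\nu)$. It is attained only when $q$ and $p$ have the same conditional law of $S$ given $Y$. Thus $\pi D\le J\le D$. In particular, $J(p,\cdot)$ is continuous on $(0,1)$, vanishes at $\mu$, and increases away from $\mu$.

Under any joint law with gold mean $\nu$, the variable $W$ in (3) has mean $\nu$. Jensen's inequality therefore gives
$$J(p,\nu)\ge\mathbb E_p\log\{1+\lambda(W-\nu)\}\tag{8}$$
whenever the factor is positive on all records. Also $1-1/\pi\le W\le1/\pi$ and $\mathrm{Var}_pW=V$. Put $\Delta=\mu-\nu$. Taking $\lambda=\Delta/V$ gives $J\ge\Delta^2/(2V)-O(|\Delta|^3)$.

For the reverse inequality, take
$$q(y,s)=p(y,s)\Big[1-\frac\Delta V\Big(z_s-\mu+\frac{y-z_s}{\pi_s}\Big)\Big].$$
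Since $V=\mathrm{Var}(z_S)+\sum_sp_sz_s(1-z_s)/\pi_s$, this is a probability law with gold mean $\nu$ for small $\Delta$. It has
$$q_s=p_s\Big\{1-\frac{\Delta(z_s-\mu)}V\Big\},\qquad z_s^q=z_s-\frac{\Delta z_s(1-z_s)}{\pi_sV}+O(\Delta^2).$$
Expanding gives $H(p,q)=\Delta^2/(2V)+O(|\Delta|^3)$. Hence $J/D$ extends continuously to $\nu=\mu$ with value $\kappa_0$. Together with $V\ge\mu(1-\mu)$, this proves the first two assertions.

At equal audit rates, $H=\pi\,\mathrm{KL}(p\|q)+(1-\pi)D(p_1,q_1)$. If $\pi<1$, equality $J=\pi D$ forces the minimizer to share both the conditional report law and the report marginal of $p$. When $S$ and $Y$ are dependent, this implies $\nu=\mu$. Dependence also gives $V<\mu(1-\mu)/\pi$, so $\kappa_0>\pi$. The continuous extension of $J/D$ therefore exceeds $\pi$ throughout the compact interval $I$. ∎

**Lemma A.1.** *On positive laws with gold mean in $I$, $\Lambda_\rho(\cdot,x)$ is lower semicontinuous, and the infimum in (4) is attained.*

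*Proof.* The law minimizing $H(p,\cdot)$ at a given gold mean is positive. By continuity in $\nu$, (2) is therefore the infimum of $H(p,q)/D(\mu,\nu)$ over positive $q$ whose mean $\nu\in I$ satisfies $0<D(\mu,\nu)<\rho$. For each such $q$, the constraint persists and the ratio is continuous near $(p,\boldsymbol\pi)$. Hence $\kappa_\rho$ is jointly upper semicontinuous. The objective in (4) is then jointly lower semicontinuous, and $\boldsymbol\pi$ ranges over a compact set. ∎

### A.2 Proof of Theorem 4.2

We may assume $\mathbb E_pG<\infty$. Let $G_s$ count labels bought on items with report $s$, and let $G_{\rm fresh}$ count the remaining purchases. Put
$$\pi_s=\frac{\mathbb E_pG_s}{np_s},\qquad u=\frac{\mathbb E_pG_{\rm fresh}}N,$$
with $\pi_s=\pi$ if $p_s=0$. Contract audits ensure $\pi_s\in[\pi,1]$, and $\mathbb E_pG=n\bar\pi+Nu$.

Let $q$ have gold mean $\nu\in I$ and $H(p,q)<\infty$. Independent pairs with law $q$ arise from a permitted reporting law. The principal's choices have the same conditional probabilities under $p$ and $q$. Given the past, a report contributes divergence $D(p_1,q_1)$, a label on an item with report $s$ contributes $D(z_s,z_s^q)$, and a fresh label contributes $D(\mu,\nu)$. The chain rule for the stopped transcript and data processing give
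$$nH(p,q)+NuD(\mu,\nu)\ge\mathrm{KL}\big(\mathrm{Law}_p(T)\,\|\,\mathrm{Law}_q(T)\big).\tag{9}$$

For an exact protocol, the right side is $ND(\mu,\nu)$. Dividing by it and taking the infimum over $q$ and $\nu\ne\mu$ gives $u\ge1-(n/N)\kappa_\infty$. Since $u\ge0$, the first claim follows.

For finite $\rho$, take $\nu\in I_\rho(\mu)\setminus\{\mu\}$, and let $E=\{|T/N-\mu|\le N^{-1/4}\}$. By (1) and the Chernoff bound,
$$\Pr\nolimits_p(E)\to1,\qquad\Pr\nolimits_q(E)\le e^{-N\{D(\mu,\nu)-o(1)\}}+e^{-\rho N}.$$
The right side of (9) is at least $\Pr_p(E)\log\{1/\Pr_q(E)\}-\log2$, which is at least $N\{D(\mu,\nu)-o(1)\}$.

If the limit inferior is finite, pass to a subsequence that attains it and along which $(\boldsymbol\pi,u)$ converges. At the limit, $xH(p,q)+uD(\mu,\nu)\ge D(\mu,\nu)$ for every such $q$. Hence $u\ge[1-x\kappa_\rho]_+$. ∎

## B Construction of the Protocol

### B.1 The Early Release Rule

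We first construct a design for one positive reference law $p$. In Sections B.1–B.4, $\mu\in I$ denotes its gold mean and $\nu$ denotes the true win rate. The main batch has $n$ items, with $n/N\to x$.

Fix audit rates $\boldsymbol\pi$, a tolerance $\zeta\in(0,1)$, and
$$0<\tau<\min\{\kappa_\rho(p,\boldsymbol\pi),\,1/x\}.$$
Put $m=\lfloor x\tau N\rfloor$ and $u=1-x\tau$. Then $m/n\to\tau<1$ and $(N-m)/N\to u>0$. Define
$$\sigma_0^2=\tau\{V-\mu(1-\mu)\},\qquad\sigma_1^2=\mu(1-\mu)-\tau V,\qquad\sigma^2=\sigma_0^2+\sigma_1^2=\mu(1-\mu)(1-\tau).$$
Here $\sigma_1^2>0$ because $\tau<\kappa_0$. Let $Z$ be an independent standard normal variable, and choose $B$ with $\Pr(|Z|>B)\le\zeta$.

After all reports arrive, supplement the contract audits so that item $i$ is audited independently with probability $\pi_{S_i}$. Let $\hat\mu$ be the average of the $W_i$ in (3). Buy $N-m$ fresh labels, with sum $K'$. The candidate output is
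$$K'+\operatorname{round}\big(m\hat\mu+\sqrt m\,\sigma_1Z\big).$$
For a constant $\gamma>0$ chosen below, release the candidate if all of the following hold:

- (E1) Each of the six record frequencies is within $\gamma$ of its probability under $(p,\boldsymbol\pi)$.
- (E2) $|K'/(N-m)-\mu|\le\gamma$.
- (E3) $|Z|\le B$, and an independent coin with success probability $1-\zeta$ succeeds.

On (E1), $|\hat\mu-\mu|\le6\gamma/\pi$. For large $N$, any released value $t$ therefore satisfies
$$|t/N-\mu|\le7\gamma/\pi.\tag{10}$$
We always take $\gamma\le\pi a/14$, so that $t\in\{0,\dots,N\}$.

Let $\mathbf y$ list the batch labels and the $N-m$ fresh labels, and let $\mathbf s$ list the reports. Write $K$ for the sum of the batch labels, and $f(t\mid\mathbf y,\mathbf s)$ for the conditional probability of releasing $t$ early. Since reports precede audits, $f$ is a known function that does not depend on the reporting law. Let $\mathrm{Hyp}(j;n,K,m)$ be the probability of $j$ ones in $m$ draws without replacement from $n$ labels containing $K$ ones.

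### B.2 Comparison With a Random Subset

**Lemma B.1.** *There are $\gamma_0,c_1>0$ such that, for every $\gamma\le\gamma_0$, all large $N$, and all $t,\mathbf y,\mathbf s$,*
$$f(t\mid\mathbf y,\mathbf s)\le(1-\zeta/2)\,\mathrm{Hyp}(t-K';n,K,m)+e^{-c_1N}.$$

*Proof.* Write $j=t-K'$, $\bar y=K/n$, and $\xi=(j-m\bar y)/\sqrt m$. Let $q$ be the empirical law of the batch's label–report pairs. Let $\varphi_v$ be the centered normal density with standard deviation $v$. For a small constant $\omega>0$, first suppose
$$\|q-p\|_\infty\le\omega,\qquad|j/m-\bar y|\le\omega.\tag{11}$$

*The hypergeometric probability.* In terms of binomial probabilities,
$$\mathrm{Hyp}(j;n,K,m)=\frac{\mathrm{Bin}(j;m,\bar y)\,\mathrm{Bin}(K-j;n-m,\bar y)}{\mathrm{Bin}(K;n,\bar y)}.$$
All three success fractions are within $O(\omega)$ of $\mu$. By Stirling's formula, the ratio equals $\{1+O(\omega)+o(1)\}\,m^{-1/2}\varphi_\sigma(0)\,e^{-\Xi}$, where
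$$\Xi=mD\Big(\bar y+\frac\xi{\sqrt m},\bar y\Big)+(n-m)D\Big(\bar y-\frac{\xi\sqrt m}{n-m},\bar y\Big)=\{1+O(\omega)+o(1)\}\frac{\xi^2}{2\sigma^2}.$$
Thus, for each $\theta\in(0,1)$, all sufficiently small $\omega$ and large $N$ give
$$\mathrm{Hyp}(j;n,K,m)\ge(1-\theta)\,m^{-1/2}\varphi_\sigma(\sqrt{1+\theta}\,\xi).\tag{12}$$

*The release probability.* Given $(\mathbf y,\mathbf s)$, the variable
$$X=\sqrt m(\hat\mu-\bar y)=\frac{\sqrt m}n\sum_i\Big(\frac{A_i}{\pi_{s_i}}-1\Big)(y_i-z_{s_i})$$
is a sum of independent centered terms, each bounded by $\sqrt m/(n\pi)$. Under (11), its variance is $\sigma_0^2+O(\omega)+o(1)$. Dropping (E1) and (E2) gives
$$f\le(1-\zeta)\Pr\Big(|X+\sigma_1Z-\xi|\le\frac1{2\sqrt m},\ |Z|\le B\Big).\tag{13}$$

*Large $|\xi|$.* Put $\sigma_2^2=\sigma_0^2+\sigma_1^2/2<\sigma^2$. Given $X$, the event in (13) has probability at most $1/(\sigma_1\sqrt m)$. It also requires $|X|\ge|\xi|-\sigma_1B-1$. Because $|\xi|\le\omega\sqrt m$, the range term in Bernstein's inequality is $O(\omega)$. For small $\omega$, large $N$, and $|\xi|>\sigma_1B+1$, it follows that
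$$f\le\frac2{\sigma_1\sqrt m}\exp\Big\{-\frac{(|\xi|-\sigma_1B-1)^2}{2\sigma_2^2}\Big\}.$$
Fix $\theta_0\in(0,1/2)$ with $(1+\theta_0)\sigma_2^2<\sigma^2$. There is a constant $\xi_0$, independent of $\omega$ and $N$, such that this bound is at most $\frac14m^{-1/2}\varphi_\sigma(\sqrt{1+\theta_0}\,\xi)$ for $|\xi|\ge\xi_0$. By (12) with any $\theta\le\theta_0$, we get $f\le\mathrm{Hyp}/2$ there.

*Bounded $|\xi|$.* Since $\varphi_{\sigma_1}$ is Lipschitz, (13) gives
$$\sqrt m\,f\le(1-\zeta)\,\mathbb E\varphi_{\sigma_1}(\xi-X)+O(N^{-1/2}).$$
Replace the summands of $X$, one at a time, by centered normal variables with the same variances. The third derivative of $\varphi_{\sigma_1}$ is bounded, so the total error is $O(N^{-1/2})$. Hence
$$\sqrt m\,f\le(1-\zeta)\varphi_\sigma(\xi)+O(\omega)+o(1).$$
On $|\xi|\le\xi_0$, the density $\varphi_\sigma(\xi)$ is bounded below. Choose $\theta\le\theta_0$ small, and then $\omega$ small. Comparison with (12) gives $f\le(1-\zeta/2)\mathrm{Hyp}$ for large $N$. This fixes $\omega$ without reference to $\gamma$.

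*Failure of (11).* Take $\gamma_0=\min\{\pi\omega/2,\pi a/14\}$. If $\|q-p\|_\infty>\omega$, then (E1) requires some audited record frequency to differ from its conditional mean by at least $\pi\omega/2$. If $|j/m-\bar y|>\omega$, releasing $t$ requires $|\hat\mu-\bar y|\ge\omega/2$ for large $N$. Hoeffding's inequality bounds either probability by $2e^{-n\pi^2\omega^2/2}$. Thus $c_1=x\pi^2\omega^2/3$ suffices. ∎

### B.3 Bounding the Excess at Every Win Rate

Define the largest excess over all reports:
$$R(t,\mathbf y)=\max_{\mathbf s}\big[f(t\mid\mathbf y,\mathbf s)-(1-\zeta/2)\,\mathrm{Hyp}(t-K';n,K,m)\big]_+.$$
Lemma B.1 gives $R\le e^{-c_1N}$. The target probability can be smaller than this, so we need a relative bound.

**Lemma B.2.** *For sufficiently small $\gamma$, there are $c_2>0$ and $h\in(0,a/2]$ such that, for all large $N$,*
$$\mathbb E_\nu R(t,\mathbf Y)\le e^{-c_2N}M_\nu(t)\qquad\text{for all }t\text{ and all }\nu\in[a-h,1-a+h].$$

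*Proof.* Below, $C$ denotes constants independent of $\gamma$, $N$, and $\nu\in[a/2,1-a/2]$. The excess vanishes unless (10) holds. For such $t$, the bound $\mathrm{Bin}(t;N,\nu)\ge e^{-ND(t/N,\nu)}/(N+1)$ and (5) give, for large $N$,
$$M_\nu(t)\ge\exp\big[-N\{\min(D(\mu,\nu),\rho)+C\gamma\}\big].\tag{14}$$
Let $U=\{\nu:D(\mu,\nu)<c_1/3\}$. For $\nu\in U$, the claim follows from $R\le e^{-c_1N}$ once $C\gamma\le c_1/3$. This choice is possible because $c_1$ does not depend on $\gamma$.

For other $\nu$, let $P$ be the record law of $p$, and let $Q^\star$ be the record law attaining $J(p,\nu)$. Put $e=P/Q^\star$ on the possible records. Each value of $e$ is at least the corresponding value of $P$, and $\mathbb E_P\log e=J\le D$. Hence $|\log e|\le C$.

Differentiating the divergence from $Q^\star$ toward any other record law $Q$ with gold mean $\nu$ gives $\mathbb E_Qe\le1$. Set $C_y=\max_s\mathbb E[e\mid Y=y,S=s]$, where the expectation is over the audit. The law that submits a maximizing report for each $y$ is one such $Q$, so
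$$(1-\nu)C_0+\nu C_1\le1.$$
On (E1), the log factors of the batch sum to at least $n\{J(p,\nu)-C\gamma\}$. Markov's inequality over the independent audits gives
$$\max_{\mathbf s}\Pr(\mathrm{E1}\mid\mathbf y,\mathbf s)\le e^{-n\{J(p,\nu)-C\gamma\}}\prod_{i=1}^nC_{y_i}.$$
The product has expectation at most one at win rate $\nu$. Event (E2) involves only the fresh labels and has probability at most $e^{-(N-m)\{D(\mu,\nu)-C\gamma\}}$. Since $R\le\max_{\mathbf s}f$, for large $N$ we obtain
$$\mathbb E_\nu R\le\exp\big[-N\{xJ(p,\nu)+uD(\mu,\nu)-C\gamma\}\big].\tag{15}$$

Consider the continuous function $\Psi=xJ+uD-\min(D,\rho)$ of $\nu$. On $I_\rho(\mu)\setminus\{\mu\}$,
$$\Psi\ge x(\kappa_\rho-\tau)D>0.$$
Beyond an endpoint of $I_\rho(\mu)$ at which $D=\rho$, both $J$ and $D$ increase, so $\Psi$ stays positive. Thus $\Psi>0$ on the compact set $I\setminus U$. For small $h$, it is bounded below by a positive constant on $[a-h,1-a+h]\setminus U$. Taking $\gamma$ small and comparing (15) with (14) completes the proof. ∎

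### B.4 Completing the Output Law

Fix $\gamma$ as in Lemma B.2, and take $N$ large. Put $\varepsilon=e^{-\rho N}$ and $\chi_j=8^{-j}e^{-\sqrt N}$.

**Stage 0.** For $t\in\{0,\dots,N\}$, define
$$\Gamma_0(t\mid\mathbf y)=(1-\varepsilon)\mathrm{Hyp}(t-K';n,K,m)+\frac\varepsilon{N+1},\qquad F_0=(1-\chi_0)\Gamma_0+R.$$
Since $(1-\chi_0)(1-\varepsilon)\ge1-\zeta/2$, we have $F_0\ge f$ for every $\mathbf s$. Since $(N+1)e^{-c_1N}\le\chi_0$, the total mass of $F_0$ lies in $[1-\chi_0,1]$.

If there was no early release, buy the remaining batch labels. Both $f$ and $F_0$ can now be evaluated. Release $t$ with probability
$$\frac{F_0(t\mid\mathbf y)-f(t\mid\mathbf y,\mathbf s)}{1-\sum_{t'}f(t'\mid\mathbf y,\mathbf s)},$$
and otherwise continue. Given labels and reports, the probability of having released $t$ is now $F_0(t\mid\mathbf y)$. It no longer depends on the reports.

**Stage $j\ge1$.** Extend $\mathbf y$ with fresh labels to length $n_j=4^jN^2$, and let $K_j$ be the sum. For the analysis, regard all labels as drawn in advance. Set
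$$I_j=[a-h2^{-j/2},\,1-a+h2^{-j/2}],\qquad\Gamma_j(t\mid k)=(1-\varepsilon)\mathrm{Hyp}(t;n_j,k,N)+\frac\varepsilon{N+1}.$$
Given $K_j$, the labels are uniformly arranged. Conditional expectations given $K_j$ can therefore be computed without knowing the win rate. Each hypergeometric term describes the sum of $N$ distinct labels selected independently of their values, so $\mathbb E[\Gamma_{j-1}\mid K_j]=\Gamma_j$.

Put $\bar F_{j-1}=\mathbb E[F_{j-1}\mid K_j]$, and define
$$F_j(t\mid k)=\begin{cases}(1-\chi_j)\Gamma_j(t\mid k),&k/n_j\in I_j,\\ \bar F_{j-1}(t\mid k),&\text{otherwise.}\end{cases}$$
We claim that $F_j\ge\bar F_{j-1}$. Only $k/n_j\in I_j$ needs checking. For such $k$, both $k$ and $n_j-k$ are at least $2aN^2$. Writing the hypergeometric probability with falling factorials gives
$$\Gamma_j(t\mid k)\ge\Big(1-\frac1{2aN}\Big)^NM_{k/n_j}(t)\ge e^{-1/a}M_{k/n_j}(t)\ge\tfrac12e^{-1/a}(a/2)^N.\tag{16}$$

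For $j=1$, we have $\bar F_0=(1-\chi_0)\Gamma_1+\mathbb E[R\mid K_1=k]$. At win rate $\nu=k/n_1$, the event $K_1=k$ has probability at least $1/(n_1+1)$. Lemma B.2 and (16) give
$$\mathbb E[R\mid K_1=k]\le(n_1+1)e^{-c_2N}e^{1/a}\,\Gamma_1\le(\chi_0-\chi_1)\Gamma_1.$$

For $j\ge2$, the bound $F_{j-1}\le1$ gives
$$\bar F_{j-1}\le(1-\chi_{j-1})\Gamma_j+\Pr(K_{j-1}/n_{j-1}\notin I_{j-1}\mid K_j=k).$$
Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). The required deviation is at least $h2^{-j/2}(\sqrt2-1)$, so the last probability is at most $2\exp(-h^22^jN^2/12)$. By (16), this is at most $(\chi_{j-1}-\chi_j)\Gamma_j$ for all $j\ge2$ simultaneously, once $N$ is large. The claim follows.

If the protocol reaches stage $j$, it releases $t$ with probability
$$\frac{F_j(t\mid K_j)-\bar F_{j-1}(t\mid K_j)}{1-\sum_{t'}\bar F_{j-1}(t'\mid K_j)}.$$
These numbers are nonnegative and sum to at most one. A zero denominator is reached with probability zero. The new labels are independent of the earlier run. By induction, $F_j(t\mid K_j)$ is therefore the probability of releasing $t$ by stage $j$, conditional on $K_j$.

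**Output law and cost.** At any true win rate $\nu\in I$, the probability of continuing beyond stage $j\ge0$ is at most
$$\chi_j+2\exp(-2h^22^jN^2).$$
The protocol thus stops almost surely. Multiplying by $n_{j+1}$ and summing shows that stages $1,2,\dots$ buy $O(N^2e^{-\sqrt N})=o(1)$ labels on average. Finally, $\mathbb E_\nu\Gamma_j(t\mid K_j)=M_\nu(t)$, so
$$\Pr(T=t)\ge(1-\chi_j)\big\{M_\nu(t)-\Pr\nolimits_\nu(K_j/n_j\notin I_j)\big\}\longrightarrow M_\nu(t).$$
Both sides sum to one over $t$. Hence $T\sim M_\nu$ under every reporting law.

### B.5 Proof of Theorem 4.3

Fix $\zeta$. For each $p\in\mathcal P$, choose rates attaining (4), and choose $\tau$ so that $u\le[1-x\kappa_\rho]_++\zeta$. Build the design above for a main batch of $\lceil xN\rceil-\lceil\sqrt N\rceil$ items.

If the pairs are i.i.d. with a law $p'$ in a small enough ball around $p$, then (E1) and (E2) hold with probability tending to one, uniformly. Stage 0 is then reached with probability at most $2\zeta+o(1)$. Therefore
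$$\mathbb E_{p'}G/N\le x\sum_sp'_s\pi_s+u+2x\zeta+o(1).$$
By Lemma A.1, we can shrink the ball so that the right side is at most $\Lambda_\rho(p',x)+(2+2x)\zeta+o(1)$ for all $p'\in\mathcal P$ in it.

Choose finitely many of these balls whose concentric half-radius balls cover $\mathcal P$. Audit a pilot batch of $\lceil\sqrt N\rceil$ items in full. Select a design whose three-quarter-radius ball contains the pilot's empirical law, or the first design if there is none. With probability tending to one, uniformly on $\mathcal P$, the selected ball contains the true law. Each design buys at most $n+N+o(1)$ labels on average, including the pilot. A wrong selection therefore adds only $o(N)$ to the expectation.

The main batch is drawn after the pilot, so its labels are independent of the selection. Every design gives the law (5). The combined protocol does too, whatever is reported in either batch.

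Now let $\zeta$ decrease to zero slowly enough with $N$ that the preceding conclusions hold and stages $1,2,\dots$ buy at most one label on average. For the finitely many remaining $N$, obtain (5) from $N$ fresh labels. ∎

## C Proof of Theorem 5.1

Write $\Phi_-$ and $\Phi_+$ for the two terms in (6). We use the inequality $D(z,cz)\le z\log(1/c)$ for $0<c\le1$, which follows by dropping the nonpositive term of $D$. It gives $\Phi_-\le\mu$ and, after exchanging the labels, $\Phi_+\le1-\mu$. Thus $\Phi_\rho\le1$.

**Lower bound.** Let $q$ have the report marginal of $p$ and conditional means $z_s^q=(\nu_-/\mu)z_s$. Its gold mean is $\nu_-$, so
$$\kappa_\rho D(\mu,\nu_-)\le H(p,q)\le\log(\mu/\nu_-)\sum_sp_s\pi_sz_s.$$
That is, $\kappa_\rho\Phi_-\le\sum_sp_s\pi_sz_s$. Exchanging the labels gives $\kappa_\rho\Phi_+\le\sum_sp_s\pi_s(1-z_s)$. Adding yields $\bar\pi\ge\kappa_\rho\Phi_\rho$, and hence
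$$x\bar\pi+[1-x\kappa_\rho]_+\ge x\kappa_\rho\Phi_\rho+[1-x\kappa_\rho]_+\ge\Phi_\rho.$$

**Sharpness.** Fix $\ell_1>\Phi_-$ and $\ell_0>\Phi_+$. For large $x$, put
$$\pi_1=\frac{\ell_1}{x\mu},\qquad\pi_0=\frac{\ell_0}{x(1-\mu)},\qquad\pi=\min(\pi_0,\pi_1).$$
The product $c=x\pi$ does not depend on $x$. Let $p^\eta$ have gold mean $\mu$ and symmetric error $\eta$. Since $x\bar\pi\to\ell_0+\ell_1$ as $\eta\downarrow0$, it suffices to find $x$ such that $xJ(p^\eta,\nu)\ge D(\mu,\nu)$ on $I_\rho(\mu)$ for all small $\eta$.

First let $\Delta=\mu-\nu$ satisfy $|\Delta|\le\omega:=\min(1/2,ac/8)$. Given $x$, small $\eta$ ensures $V\le1/2$. Use (8) with $\lambda=\operatorname{sign}(\Delta)\min(|\Delta|,\pi)/2$. Then $|\lambda(W-\nu)|\le1/2$, and $\log(1+v)\ge v-v^2$ gives
$$J\ge|\lambda\Delta|-\lambda^2(V+\Delta^2)\ge|\lambda\Delta|/2.$$
For $x\ge8/a$, it follows that
$$xJ\ge\tfrac14|\Delta|\min(x|\Delta|,c)\ge\frac{2\Delta^2}a\ge\frac{\Delta^2}{\nu(1-\nu)}\ge D(\mu,\nu).$$

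Next let $\nu\in[\nu_-,\mu-\omega]$, and consider $\eta=0$. A law $q$ with gold mean $\nu$ and $\theta=q(S=1)$ has $z_1^q\le\nu/\theta$. Therefore
$$xH(p^0,q)\ge\ell_1\log(\mu/\nu)+\big\{xD(\mu,\theta)+\ell_1\log(\theta/\mu)\big\}.$$
The expression in braces is minimized at $\theta^\star=(x\mu-\ell_1)/(x-\ell_1)$. Its minimum is $-(x-\ell_1)D(\theta^\star,\mu)=-O(1/x)$.

The function $t\mapsto D(\mu,\mu e^{-t})$ is convex and vanishes at zero. Hence $D(\mu,\nu)\le\Phi_-\log(\mu/\nu)$ on $[\nu_-,\mu]$. Because $\ell_1>\Phi_-$ and $\omega$ does not depend on $x$, all large $x$ give $xH(p^0,q)>D(\mu,\nu)$ throughout $[\nu_-,\mu-\omega]$. Exchanging the labels covers $[\mu+\omega,\nu_+]$.

Fix such an $x$. The laws $q$ with means in these two intervals form a compact set, and KL divergence is jointly lower semicontinuous. The strict inequalities therefore persist for $p^\eta$ when $\eta$ is small. Letting $\ell_1\downarrow\Phi_-$ and $\ell_0\downarrow\Phi_+$ proves the theorem. ∎

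## D Incentives, Testing, and the Numerical Bound

### D.1 Proof of Proposition 3.1

Fix $\mu\in I$, and let the provider know it. Every strategy induces a reporting law, so the expected stake is the same for all strategies. The number of items and the payment rule are fixed.

Given $\mu$, information about other items says nothing further about $Y_i$. Since $\eta_e<a$, the provider's assessment is the more likely value of $Y_i$. Reporting it maximizes the expected bonus. The expected net payment on any item is thus at most
$$\max\Big\{0,\ \max_e\,[b+\pi r(1-\eta_e)-c_e]\Big\}.$$
The equilibrium response attains this value on every item without using $\mu$. ∎

### D.2 Proof of Theorem 5.2

We use the following facts from Anonymous (2026, Proposition 4.1 and Theorem 5.1). There are $\lambda>0$ and $m_0,m_1\in(0,1)$ such that, with $W=m_S+A(Y-m_S)/\pi$, the factor $e=1+\lambda(W-\mu_0)$ is positive on every record with a binary report and satisfies
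$$\mathbb E_{\mu,\eta}\log e\ge\overline J>0\qquad\text{for }\mu\in[\mu_+,1-a],\ \eta\in[\underline\eta,\overline\eta].$$
Averaging over the audit gives $\mathbb E[e\mid Y=y,S]=C_y:=1+\lambda(y-\mu_0)>0$.

Fix $0<\zeta<\overline J/2$. The expected log factor is affine in $\mu$ with bounded slope. Hence, for some $\gamma>0$, it is at least $\overline J-\zeta$ for all $\mu\in[\mu_+-3\gamma,1-a]$ and all allowed $\eta$. Set
$$n=\Big\lceil\frac{\log(1/\alpha)}{\overline J-2\zeta}\Big\rceil,\qquad\psi(v)=\min\Big\{1,\frac{[v-\mu_++2\gamma]_+}\gamma\Big\},\qquad\varepsilon=\frac1{\gamma\sqrt{\pi n}}.$$
Let $\hat\mu$ average the $W_i$, and let $\bar y$ average the labels. Given labels and reports, $\hat\mu$ has mean $\bar y$ and variance at most $1/(\pi n)$. Consequently,
$$\big|\mathbb E[\psi(\hat\mu)\mid\mathbf y,\mathbf s]-\psi(\bar y)\big|\le\varepsilon.\tag{17}$$

**The test.** With probability $2\varepsilon/(1+2\varepsilon)$, defer the verdict. Otherwise toss a coin with success probability $\psi(\hat\mu)$. On failure, accept the null. On success, reject if $\prod_ie_i\ge1/\alpha$, and defer if not.

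Let $f_{\rm rej}$ and $f_{\rm acc}$ be the probabilities of the two early verdicts given $(\mathbf y,\mathbf s)$. Define
$$F(\mathbf y)=\min\Big\{\frac{\psi(\bar y)+\varepsilon}{1+2\varepsilon},\ \alpha\prod_iC_{y_i}\Big\}.$$
Equation (17) and Markov's inequality give $f_{\rm rej}\le F$. Equation (17) also gives
$$f_{\rm acc}\le\frac{1-\psi(\bar y)+\varepsilon}{1+2\varepsilon}\le1-F.$$
After a deferral, buy all remaining labels and reject with probability
$$\frac{F-f_{\rm rej}}{1-f_{\rm rej}-f_{\rm acc}}\in[0,1].$$
The total conditional rejection probability is $F(\mathbf y)$, so the test is report-proof.

**Size and power.** For $\mu\le\mu_0$,
$$\mathbb E_\mu F\le\alpha\{1+\lambda(\mu-\mu_0)\}^n\le\alpha.$$
For $\mu\in[\mu_+,1-a]$, Jensen's inequality gives $\mathbb E_\mu\log C_Y\ge\overline J$. By Hoeffding's inequality, both $\alpha\prod_iC_{Y_i}\ge1$ and $\psi(\bar Y)=1$ hold with probability tending to one, uniformly. The power therefore tends to one as $\alpha\downarrow0$.

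**Cost.** Apart from the initial coin, deferral requires both $\hat\mu>\mu_+-2\gamma$ and $\prod_ie_i<1/\alpha$. In equilibrium, the first event has exponentially small probability when $\mu\le\mu_+-3\gamma$. The second has exponentially small probability at all other $\mu\in I$. Both bounds are uniform over the technology range. The expected number of additional labels is thus $O(n\varepsilon)=O(\sqrt n)$ for fixed $\zeta$. Letting $\zeta\downarrow0$ sufficiently slowly with $\alpha$ completes the proof. ∎

### D.3 The Exchange-Rate Bound in Section 6

Take $\mu=1/2$, symmetric error $\eta$, and equal audit rates. By symmetry, it suffices to consider $q$ with gold mean $1/2-\Delta$, where $0<\Delta\le1/4$. Put
$$t_1=|q_1-\tfrac12|,\qquad t_2=[1-\eta-z_1^q]_+,\qquad t_3=[\eta-z_0^q]_+.$$
Then $\Delta\le t_1+t_2/2+t_3/2$. Pinsker's inequality and the bound $D(\eta,z)\ge(\eta-z)^2/(2\eta)$ for $z\le\eta$ give
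$$H(p,q)\ge2t_1^2+\pi t_2^2+\frac{\pi t_3^2}{4\eta}.$$
By Cauchy–Schwarz,
$$\Delta^2\le H(p,q)\Big(\frac12+\frac{1+4\eta}{4\pi}\Big).$$
At $\eta=0.01$ and $\pi=0.12$, this gives $J\ge3\Delta^2/8$. Convexity in $\Delta^2$ gives
$$D(\tfrac12,\tfrac12-\Delta)=-\tfrac12\log(1-4\Delta^2)\le8\log(4/3)\,\Delta^2.$$
Hence $\kappa_\infty\ge3/\{64\log(4/3)\}>0.1629$. ∎
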